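\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Oo}{\mathcal O}
\newcommand{\K}{\mathcal K}
\newcommand{\NM}{N_{MS}}

\begin{document}

\title{An asymptotic determinant formula for the number of metastable states in random orthogonal and Gaussian Hopfield models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Ising models whose coupling matrix $J$ has Haar distributed eigenvectors and a bounded spectrum with a nondegenerate limiting law. We prove that the number of metastable states, divided by its mean over the eigenvectors, tends to one. When the saddle point is unique and nondegenerate, this number is asymptotic to an explicit factor divided by $|\det(z-J)|$ at a single complex point $z$. The condition is verified at every load for the generalized random orthogonal model and for the ferromagnetic and anti-ferromagnetic Hopfield models with Gaussian patterns. Strictly orthonormal patterns therefore give vanishing relative fluctuations, while Gaussian patterns give log-normal ones. We also prove that, in the symmetric random orthogonal model, the quenched entropy of the metastable states of high energy lies strictly below the annealed one.
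\end{abstract}

\section{Introduction}

A metastable state of a spin glass is a configuration whose energy is raised by every single spin flip. The number $\NM$ of these states is the simplest measure of the ruggedness of the landscape. The exponential growth rate of its mean was calculated for the Sherrington--Kirkpatrick (SK) model in \cite{te}, for the Hopfield model in \cite{gar}, and for the random orthogonal model (ROM) of \cite{mpr} in \cite{pp}. Cherrier, Dean and Lef\`evre \cite{cdl} extended the calculation to general spectra, in order to see how strict orthonormality of stored patterns affects $\NM$. In enumerations of up to $30$ spins they found $\ln\overline{\NM}$ and $\overline{\ln \NM}$ to be nearly indistinguishable. They argued that the correction to the entropy per spin is $O(1/N)$, and they expected the annealed and quenched entropies to agree at all energies above some threshold.

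The closest rigorous work concerns independent couplings. Annealed exponents are obtained in \cite{adlo,mw}. Second moment arguments, which involve numerical verification, give the existence of states with a prescribed stability margin \cite{dgz,mss}. For orthogonally invariant couplings the free energy is known, by a second moment argument at high temperature \cite{bs} and more recently at all temperatures \cite{oa}. Log-normal limits are known for the high temperature SK partition function \cite{alr} and for the symmetric perceptron \cite{als}. Here we determine $\NM$ itself in a typical orthogonally invariant sample, up to a factor tending to one.

The Hamiltonian is
\begin{equation}
H(\sigma)=-\frac12\sum_{ij}J_{ij}\sigma_i\sigma_j,\qquad J=\Oo^T\Lambda\Oo,\qquad \sigma\in\{\pm1\}^N,
\end{equation}
where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $\Oo$ is Haar distributed on $O(N)$. An overline denotes the average over $\Oo$. The configuration $\sigma$ is metastable when
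\begin{equation}
x_i:=\sigma_i(J\sigma)_i>J_{ii}\qquad\text{for all }i.
\end{equation}
This condition is unchanged if a multiple of the identity is added to $J$, or if $J$ is multiplied by a positive number. Any bounded spectrum whose empirical law $\rho_N$ has a limit other than a point mass can thus be normalized so that
\begin{equation}
\Tr\Lambda=0,\qquad \sup_N\|\Lambda\|<\infty,\qquad \rho_N\to\rho\ \text{weakly},\qquad \int\lambda^2\,d\rho=1. \tag{H}
\end{equation}

\begin{theorem}\label{t1}
Under \textup{(H)}, $N^{-1}\ln\overline{\NM}$ converges to the number $S^*>0$ defined in Eq.~\eqref{A}, and
\[
\NM\big/\,\overline{\NM}\longrightarrow1\qquad\text{in }L^1 .
\]
\end{theorem}

So $\NM$ is asymptotically a function of the eigenvalues alone. To write this function down, let $\Phi$ be the standard normal distribution function, and for $c,t>0$ put
\begin{equation}\label{par}
\begin{gathered}
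M=M(c)=\frac{\Phi'(c)}{\Phi(c)},\qquad V=1-M(c+M),\\
G=\frac{M-i\sqrt{cM}}{t},\qquad R=t\,(c-i\sqrt{cM}),\qquad z=R+\frac1G .
\end{gathered}
\end{equation}
We shall see that every dominant saddle point is described by a pair $(c,t)$ with
\begin{equation}\label{sp}
\int\frac{d\rho(\lambda)}{z-\lambda}=G,\qquad S^*=\ln 2\Phi(c)-\frac{cM}2-\int\ln|G(z-\lambda)|\,d\rho(\lambda).
\end{equation}
We call $\rho$ \emph{regular} if the dominant saddle point is unique and nondegenerate. The precise definition follows Lemma~\ref{saddle}.

\begin{theorem}\label{t2}
Assume \textup{(H)} with $\rho$ regular. Let $(c,t)$, which may depend on $N$, converge to the dominant saddle point of $\rho$ and satisfy $N^{-1}\Tr(z-J)^{-1}=G+o(N^{-1/2})$. A dominant saddle point of $\rho_N$ is one such choice. Then
\begin{equation}\label{det}
\NM=\bigl(\mathcal C(\rho)+o(1)\bigr)\,\frac{\bigl(2\Phi(c)\,e^{-cM/2}/|G|\bigr)^N}{|\det(z-J)|}
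\end{equation}
in probability, where the constant $\mathcal C(\rho)>0$ is given in Eq.~\eqref{const}.
\end{theorem}

The three models compared in \cite{cdl} have $p$ patterns, with $p/N\to\alpha$. In the generalized ROM, before normalization, $p$ eigenvalues equal $1$ and the others equal $-1$. This is a Hopfield model with strictly orthonormal patterns. The ferromagnetic (FH) and anti-ferromagnetic (AFH) Hopfield models have $J=\pm\sum_{\nu\le p}\xi^\nu(\xi^\nu)^T$, where the $\xi^\nu_i$ are independent centred Gaussians of variance $1/N$. In each model write $S^*(\alpha)$ and $\mathcal C(\alpha)$ for the constants of the normalized limiting spectrum.

\begin{theorem}\label{t3}
The limiting spectra of the ROM for $0<\alpha<1$, and of the FH and AFH for $0<\alpha<\infty$, are regular. In the ROM,
\[
\NM\,e^{-NS^*(p/N)}\longrightarrow\mathcal C(\alpha)\qquad\text{in probability.}
\]
In the FH and AFH, $\ln \NM-NS^*(p/N)$ converges in law to a Gaussian with mean $\ln\mathcal C(\alpha)-\frac14\ln(V^2+4M^2)$ and variance
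\begin{equation}\label{var}
-\ln V-\tfrac12\ln(V^2+4M^2)-2cM>0 .
\end{equation}
Here $c$ is the unique positive solution of $M-c=\pm\alpha^{-1/2}(M+c)\sqrt{cM}$, with the upper sign for the FH.
\end{theorem}

At fixed energy the expectation of \cite{cdl} turns out to fail, already in the model for which it was tested. Let $\NM(E,\Delta)$ count the metastable states with $|H/N-E|\le\Delta$.

\begin{theorem}\label{t4}
Consider the ROM with $p=N/2$, and let $-1/\sqrt8<E<0$. As $N\to\infty$ and then $\Delta\to0$, the upper and lower limits of $N^{-1}\ln\overline{\NM(E,\Delta)}$ tend to
\begin{equation}\label{SE}
S^*(E)=\tfrac12\ln(2e/\pi)+\ln|2E|-\tfrac14\ln(1-4E^2).
\end{equation}
There is $\eta>0$ such that, for all small $\Delta$, $\NM(E,\Delta)\le e^{N(S^*(E)-\eta)}$ with probability tending to one.
\end{theorem}

The annealed entropy \eqref{SE} is positive for $-1/\sqrt8<E\le-0.33$, so the two entropies differ on a whole interval on which the mean number of states is exponentially large.

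Three observations lead to Theorem~\ref{t1}. A Schur complement reduces the two-replica variational problem, for every spectrum at once, to an inequality for a single spin. Near zero overlap, the quadratic terms in the probability that two states are metastable cancel exactly. Finally, the random diagonal $J_{ii}$, which changes $\NM$ by a factor of order one, can be separated from the fields by a change of variables. The use of tilted Gaussian vectors for Haar averages follows \cite{gm}, and the final Laplace approximation is of the kind studied in \cite{bo}.

\section{Average Number of Metastable States}

Throughout, $C$ and $\gamma$ are positive constants independent of $N$, $|\cdot|$ is the Euclidean or Frobenius norm, and $x_\pm=\max(\pm x,0)$. We use concentration on the orthogonal group \cite[Theorem 5.17]{me}: on either component of $O(N)$, a $K$-Lipschitz function deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-\gamma N\varepsilon^2/K^2}$. A polynomial of degree less than $N$ has the same mean on both components.

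For example, let $d=(J_{ii})_{i\le N}$. Then $|d|$ is $2\|\Lambda\|$-Lipschitz and $\overline{|d|^2}\to2$. Outside an event of probability $e^{-\gamma N^{6/5}}$ we have $|d|\le N^{1/10}$, and every metastable state then satisfies
\begin{equation}\label{soft}
\sum_i(x_i)_-\le N^{3/5}.
\end{equation}

\paragraph{The saddle point.}
Let $Z$ be standard normal and let $p_{c,t}$ be the density of $t(c+Z)$ conditioned to be positive. Its mean is $\mu=t(c+M)$ and its variance is $s^2=t^2V$. Note that $M'=-M(c+M)$ and $(c+M)'=V>0$. These densities form an exponential family, so $(c,t)\mapsto(\mu,s)$ is a local diffeomorphism. Hence $r=\mu/s$, which depends only on $c$, increases with positive derivative from $r_0=\sqrt{2/(\pi-2)}$ at $c=0$ to infinity. Define
\begin{equation}
k(r)=\begin{cases}\ln2\Phi(c)-\frac12cM-\frac12\ln V,& r\ge r_0,\\[2pt] \frac12\ln(1+r_+^2),& r\le r_0.\end{cases}
\end{equation}
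For $r\ge r_0$, $k-\ln2$ is the entropy of $p_{c,t}$ minus that of a Gaussian of the same variance. Differentiation gives $k'=M\sqrt V$ and $r-(1+r^2)k'=c\sqrt V$ there. Thus $k$ is $C^1$, $k\le\ln2$, and $k\le\frac12\ln(1+r^2)$.

For a positive definite matrix $m=\left(\begin{smallmatrix}m_0&m_1\\m_1&m_2\end{smallmatrix}\right)$ put $\mu=m_1/m_0$, $s=\sqrt{\det m}/m_0$ and $r=\mu/s$. When $r>r_0$ these determine $(c,t)$. We identify a symmetric $2\times2$ matrix $Q$ with the polynomial $Q(\lambda)=v^TQv$, where $v=(1,\lambda)^T$. Set
\begin{equation}\label{A}
\begin{gathered}
\ell(Q,m)=\frac12\Bigl(\Tr Qm-1-\int\ln Q\,d\rho\Bigr),\qquad L(m)=\inf_{Q\succeq0}\ell(Q,m),\\
A(m)=k(r)-\tfrac12\ln m_0+L(m),\qquad S^*=\sup_{m\succ0}A(m).
\end{gathered}
\end{equation}
The infimum is unchanged if restricted to $Q\succ0$. The function $L$ is finite and concave, and $A$ is invariant under multiplication of $m$ by a scalar. For a positive function $w$ write $m[w]=\int vv^Tw\,d\rho$. Since $Qw-1-\ln Q\ge\ln w$,
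\begin{equation}\label{primal}
L(m[w])\ge\frac12\int\ln w\,d\rho,\qquad\text{with equality if }w=1/Q,\ Q\succ0.
\end{equation}

Let $Q_m=\operatorname{diag}(1,0)-2\nabla_m k(r(m))$, so that $\Tr Q_mm=m_0$. If $m_0=1$, then with $y=(\lambda-\mu)/s$,
\begin{equation}\label{Q}
Q_m(\lambda)=1-2k'y+rk'(y^2-1)=\begin{cases}|G|^2|z-\lambda|^2/V,& r>r_0,\\ (1+r^2)(1-\lambda m_1/m_2)^2,&0<r\le r_0.\end{cases}
\end{equation}
The first case uses $z=\mu+V/G$, which follows from Eq.~\eqref{par}. In that case $\operatorname{Im}z>0$ and $Q_m\succ0$.

\begin{lemma}\label{saddle}
We have $S^*>0$, and the set of dominant saddle points $\K=\{m:m_0=1,\ A(m)=S^*\}$ is nonempty and compact. Every $m\in\K$ has $r>r_0$ and satisfies $m=m[1/Q_m]$.
\end{lemma}

\begin{proof}
Taking $w=1+\varepsilon\lambda$ in Eq.~\eqref{primal} gives $A\ge\varepsilon^2/4+O(\varepsilon^3)$, so $S^*>0$. Let $m_0=1$. The choice $Q=(1+y^2)/2$ shows that $A\to-\infty$ as $s\to0$, uniformly in $\mu$. The choice $Q=(1+r^2)(1-\lambda m_1/m_2)^2$ gives $A\le-\int\ln|1-\lambda m_1/m_2|\,d\rho$, which tends to zero as $m_2\to\infty$. So $\K$ is nonempty and compact. The choice $Q=1$ gives $A\le0$ when $r\le0$.

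Let $m\in\K$. By maximality $Q_m/2$ is a supergradient of $L$ at $m$. By convex duality, $Q_m$ therefore minimizes $\ell(\cdot,m)$ over $Q\succeq0$. If $r>r_0$ this minimizer is interior, and stationarity reads $m=m[1/Q_m]$.

Suppose instead that $0<r\le r_0$. Put $\zeta=m_1/m_2$, $\kappa=m_0-m_1^2/m_2$ and $w=1/Q_m=\kappa(1-\zeta\lambda)^{-2}$. Adding a small positive semidefinite matrix to $Q_m$ shows, by monotone convergence, that $w$ is integrable and $m-m[w]\succeq0$. As $\Tr Q_m(m-m[w])=0$, this difference annihilates $(1,-\zeta)^T$. Hence $m[w]$ has the same $\zeta$ and $\kappa$ as $m$. Its value of $r$ lies in $(0,r_0]$, because $1+r^2=m_0/\kappa$. Also $f_0=\lambda/(1-\zeta\lambda)$ belongs to $L^2(\rho)$ and has mean zero.

Choose a bounded $f$ of mean zero with $2\langle f,f_0\rangle^2>\|f\|^2\|f_0\|^2$, and consider $m[w(1+\varepsilon f)]$. Its value of $\kappa$ is
\[
\kappa\min_{\theta}\int(1-\theta f_0)^2(1+\varepsilon f)\,d\rho=\kappa\Bigl(1-\varepsilon^2\frac{\langle f,f_0\rangle^2}{\|f_0\|^2}+O(\varepsilon^3)\Bigr).
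\]
For $r>0$ we have $A=L-\frac12\ln\kappa-O((r-r_0)_+^2)$, and the last term is $O(\varepsilon^4)$ for one of the two signs of $\varepsilon$. By Eq.~\eqref{primal}, $A$ then exceeds $S^*$ by at least $\varepsilon^2\bigl(\langle f,f_0\rangle^2/2\|f_0\|^2-\|f\|^2/4\bigr)+O(\varepsilon^3)>0$. This is a contradiction.
\end{proof}

Let $m_0=1$, $r>r_0$ and $\tilde m=m[1/Q_m]$. Eq.~\eqref{Q} gives
\begin{equation}\label{equiv}
\int\frac{d\rho}{z-\lambda}=\frac{|G|^2}{V}(\bar z\,\tilde m_0-\tilde m_1),\qquad G=\frac{|G|^2}{V}(\bar z-\mu),\qquad \Tr Q_m\tilde m=1 .
\end{equation}
So $m=m[1/Q_m]$ is equivalent to the first equation in \eqref{sp}, and the second follows from Eq.~\eqref{primal}. We say that $\rho$ is \emph{regular} if $\K$ is a single point $m_*$ and $1$ is not an eigenvalue of the derivative $\mathsf D$ of the map $m\mapsto m[1/Q_m]$ at $m_*$.

Let $\ell_N,L_N,A_N,S_N$ be defined with $\rho_N$ in place of $\rho$. The lemma applies to them, and the bounds giving compactness are uniform for large $N$. Eq.~\eqref{primal} with $w=1/Q_m$, $m\in\K$, gives $\liminf S_N\ge S^*$. Testing with a fixed $Q\succ0$ gives $\limsup A_N(m^{(N)})\le A(m)$ whenever $m^{(N)}\to m$. Hence $S_N\to S^*$, and the normalized maximizers of $A_N$ approach $\K$.

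\paragraph{An inequality for one spin.}
In a metastable state each spin is essentially the sign of its field $h$. Put $Y(h)=(\operatorname{sign}h,h)^T$ and
\[
Z_P(\nu)=\int\exp\Bigl(-\tfrac12(Y(h)-\nu)^TP(Y(h)-\nu)\Bigr)\frac{dh}{\sqrt{2\pi}},\qquad\nu=(\nu_0,\nu_1)^T\in\mathbb R^2 .
\]
The shift $\nu$ will represent the influence of another metastable state.

\begin{lemma}\label{one}
For every $m\succ0$ there is $P\succeq0$, with positive lower right entry and $\Tr Pm=1$, such that
\[
Z_P(\nu)\le e^{k(r)}(\det m/m_0)^{1/2}\qquad\text{for all }\nu .
\]
If $r>r_0$, the inequality is strict for every $\nu\ne0$.
\end{lemma}

\begin{proof}
We describe $P$ by its quadratic form in $(\sigma,h)$. For $r\le0$ take $(h-\mu\sigma)^2m_0/\det m$. The claim then reduces to $\Phi(a+b)+\Phi(a-b)\le1$ for $a\le0$. For $0<r\le r_0$ take $h^2/m_2$, which gives equality.

For $r>r_0$ take $[(h/t-c\sigma)^2+cM\sigma^2]/m_0$. Then $\Tr Pm=V+M^2+cM=1$. With $\theta=M(c)/c$ we find $Z_P(\nu)=t\sqrt{m_0}\,F$, where
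\[
F=e^{-\theta a_1^2/2}\Phi(b_1)+e^{-\theta a_2^2/2}\Phi(b_2),\qquad a_{1,2}=\frac{c(1\mp\nu_0)}{\sqrt{m_0}},\quad b_{1,2}=a_{1,2}\pm\frac{\nu_1}{t\sqrt{m_0}} .
\]
We maximize $F$ over the whole hyperplane $a_1+a_2=b_1+b_2$. At infinity one of the two terms vanishes, so $\limsup F\le1$. On the other hand $F>1$ when the four variables are equal, small and positive. The maximum is therefore attained at a critical point.

There $\theta a_j=M(b_j)>0$ and $\theta a_1^2+b_1^2=\theta a_2^2+b_2^2$. Dividing $\theta(a_1^2-a_2^2)=b_2^2-b_1^2$ by $a_1+a_2=b_1+b_2>0$ gives $b_1+M(b_1)=b_2+M(b_2)$, so $b_1=b_2$. All four variables then equal the unique root of $M(b)=\theta b$, which is $c$. Thus $F\le2\Phi(c)e^{-cM/2}=e^{k(r)}\sqrt V$, and equality forces $\nu=0$.
\end{proof}

\paragraph{Bounds on the exponential scale.}
Let $m(\sigma)$ be the Gram matrix of $(\sigma,J\sigma)/\sqrt N$. For two configurations let $\delta$ be the symmetric matrix with entries $\sigma^TJ^{j+l}\tau/N$, $j,l\in\{0,1\}$. Its upper left entry is the overlap $q$.

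\begin{proposition}\label{ld}
We have $\overline{\NM}\le e^{NS^*+o(N)}$. For each $\varepsilon>0$ there is $\gamma>0$ such that, for large $N$:
\begin{enumerate}
\item[(i)] the mean number of metastable states with $\operatorname{dist}(m(\sigma),\K)\ge\varepsilon$ is at most $e^{N(S^*-\gamma)}$;
\item[(ii)] the mean number of pairs of metastable states with $|\delta|\ge\varepsilon$ is at most $e^{N(2S^*-\gamma)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The Gram matrix of $(\sigma,J\sigma,\tau,J\tau)/\sqrt N$ ranges over a compact set. It suffices to bound the contribution of a small neighbourhood of one value $\mathcal G=\left(\begin{smallmatrix}m&\delta\\ \delta&m'\end{smallmatrix}\right)$. We write $\lesssim$ for an inequality up to a factor $e^{\eta N}$, where $\eta$ can be made arbitrarily small by shrinking the neighbourhood. We treat pairs. Deleting $\tau$ from the argument gives the bound $e^{NA(m)}$ for single states, and hence the first claim and (i). This also bounds the contribution of $q=\pm1$ by $e^{NS^*}$, so we assume $|q|<1$.

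Let $g,g'$ be independent standard Gaussian vectors. The pair $(\Oo\sigma,\Oo\tau)$ can be built from the orthonormal frame of $(g,g')$, which is independent of their $2\times2$ Gram matrix. By the Wishart density, the latter is close to that of $(\sigma,\tau)$ with probability $\gtrsim(1-q^2)^{N/2}$. So the probability of the neighbourhood is $\lesssim(1-q^2)^{-N/2}$ times the corresponding probability for $(g,\Lambda g,g',\Lambda g')$.

If $\mathcal G$ is singular, this event requires $N^{-1}\sum_j(a(\lambda_j)g_j+b(\lambda_j)g_j')^2$ to be small, for affine functions $a,b$ which are not both zero. A positive fraction of these independent Gaussians have variance bounded below. The exponent therefore tends to $-\infty$ as the neighbourhood shrinks.

If $\mathcal G\succ0$, put $B=\delta m^{-1}$ and $\tilde m=m'-\delta m^{-1}\delta$. With $v_j=(1,\lambda_j)^T$, the vectors $g_jv_j$ and $g_j'v_j-Bg_jv_j$ have empirical second moments close to $m$ and $\tilde m$. Apply the exponential Chebyshev inequality with quadratic forms $Q,Q'\succ0$ in these vectors, and integrate first over $g_j'$. A shift can only decrease that Gaussian integral. Optimizing over $Q,Q'$, the probability of the neighbourhood is
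\begin{equation}\label{gram}
\lesssim(1-q^2)^{-N/2}e^{N(L(m)+L(\tilde m))}.
\end{equation}

We now condition on the Gram matrix and impose Eq.~\eqref{soft} on both states. The fields $(J\sigma,J\tau)$ are a fixed linear function of $(\sigma,\tau)$ plus $y\Sigma^{1/2}$. Here $y/\sqrt N$ is a uniform orthonormal pair orthogonal to $\sigma,\tau$, and
\begin{equation}\label{dets}
(1-q^2)\det\Sigma=\det\mathcal G=\det m\det\tilde m .
\end{equation}
Build $y$ from an $N\times2$ Gaussian matrix, and let $(h,h')$ be the fields obtained by using that matrix in place of $y$. On an event of probability at least $1/2$, independent of $y$, these fields are within $o(\sqrt N)$ of the true ones, and their density is $\lesssim(2\pi e)^{-N}(\det\Sigma)^{-N/2}$.

Put $Y_i=(\sigma_i,h_i)^T$ and $Y_i'=(\tau_i,h_i')^T$, and let $P,P'$ be given by Lemma~\ref{one} for $m,\tilde m$. For any fixed $\beta$, the site average of
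\[
\tfrac12Y_i^TPY_i+\tfrac12(Y_i'-BY_i)^TP'(Y_i'-BY_i)+\beta(\sigma_ih_i)_-+\beta(\tau_ih_i')_-
\]
is close to $1$ on the event considered. Use Chebyshev's inequality again and sum over $\sigma,\tau$. The bound factorizes over sites. Taking $\beta$ large, dominated convergence shows that the sum of the conditional probabilities is $\lesssim(\det\Sigma)^{-N/2}I^N$, where
\[
I=\int e^{-Y(h)^TPY(h)/2}\,Z_{P'}(BY(h))\frac{dh}{\sqrt{2\pi}}\le e^{k(r(m))+k(r(\tilde m))}\Bigl(\frac{\det m\det\tilde m}{\tilde m_0}\Bigr)^{1/2}.
\]
By Eqs.~\eqref{gram} and \eqref{dets}, the total exponent is at most $A(m)+A(\tilde m)\le2S^*$. If $r(\tilde m)\le r_0$, then $A(\tilde m)<S^*$ by Lemma~\ref{saddle}. If $r(\tilde m)>r_0$ and $\delta\ne0$, then $BY(h)\ne0$ almost everywhere and the bound on $I$ is strict. This proves (ii).
\end{proof}

\paragraph{The prefactor.}
Fix $n\in\{1,2\}$ configurations $\sigma^a$ and condition on the vectors $\Oo\sigma^a$. Then $J$ is a fixed matrix conjugated by a Haar element of the subgroup which fixes each $\sigma^a$. The quantities $m^a=m(\sigma^a)$, $\delta$ and
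\[
T^a=\frac{(\sigma^a)^TJ(J-\mu_a)^2\sigma^a}{Ns_a^2},\qquad |T^a|\le\|\Lambda\|,
\]
are no longer random. Call a state \emph{tame} if $\max_ix_i\le\ln N$. Define
\begin{equation}\label{Gamma}
\Gamma(m,T)=\Bigl(\frac{2s^6}{\det\Cov_{p_{c,t}}(x,x^2)}\Bigr)^{1/2}\exp\Bigl(-\frac{1-V}{t^2}+\frac Mt\bigl(2\mu-T(r^2-1)\bigr)\Bigr).
\end{equation}
The exponential factor is due to the fluctuations of the $J_{ii}$.

\begin{proposition}\label{sharp}
Consider any sequence of such conditionings with $\operatorname{dist}(m^a,\K)\to0$ and, if $n=2$, $\delta\to0$. Put $w_a=2^{-N}\Gamma(m^a,T^a)e^{Nk(r_a)}$.
\begin{enumerate}
\item[(i)] For $n=1$, the probability that $\sigma^1$ is metastable is $(1+o(1))w_1$. So is the probability that it is tame and metastable.
\item[(ii)] For $n=2$, the probability that both states are tame and metastable is at most $(1+o(1))w_1w_2e^{CN|\delta|^3}$, where $C$ does not depend on the sequence.
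\end{enumerate}
\end{proposition}

\begin{proof}
Passing to subsequences, we assume that all bounded nonrandom parameters converge. Put $x_{ia}=\sigma_i^a(J\sigma^a)_i$ and $\omega_i=\sigma_i^1\sigma_i^n$. Let $\Theta(x)=N^{-1}\sum_i\phi(\omega_i,x_i)$, where
\[
\phi=(x_1,x_1^2)\quad(n=1),\qquad \phi=(x_1,x_1^2,x_2,x_2^2,\omega x_1,\omega x_2,\omega x_1x_2)\quad(n=2).
\]
The conditioning fixes $\Theta=\Theta_*$. By invariance, the law of $x$ is Lebesgue measure on $\mathbb R^{nN}$ conditioned on this value.

\emph{Step 1: fixed thresholds.} Let $p(x|\omega)\propto e^{\vartheta\cdot\phi(\omega,x)}$ be the density on $(0,\infty)^n$ for which $\Theta$ has mean $\Theta_*$ when the sites are independent. It exists by the implicit function theorem, and it converges to $\prod_ap_{c_a,t_a}$. Extend it to $\mathbb R^n$ by the same formula. Let $\mathcal S$ be its entropy per site, and let $\mathcal S_0$ be that of the Gaussian density on $\mathbb R^n$ defined in the same way.

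Let $d$ satisfy $\sum d_i=0$, $\max|d_i|\to0$ and $|d|^2\to2$. Draw the sites independently from $p$ restricted to $\{x_a>d_i\ \forall a\}$. The vectors $\phi$ have bounded moments and a nonsingular limiting average covariance. Their characteristic functions, taken over two sites with opposite $\omega$ if $n=2$, are uniformly below one in modulus away from the origin. They decay like a power by van der Corput's lemma. Fourier inversion therefore gives the local central limit theorem for $\Theta$, uniformly in its argument (see \cite[\S19]{br}).

Consider the image under $\Theta$ of Lebesgue measure on $\{x_{ia}>d_i\ \forall i,a\}$. For bounded $\xi$, its density at $\Theta_*-\xi/N$ is thus at most
\begin{equation}\label{llt}
(1+o(1))\,\frac{e^{N\mathcal S+\vartheta\cdot\xi}}{\det(2\pi\Cov_p\phi/N)^{1/2}}\prod_i\int_{x_a>d_i\,\forall a}p(x|\omega_i)\,dx .
\end{equation}
For $n=1$ this is an asymptotic equality, since the thresholds move the mean of $N\Theta$ by only $O(1)$. Expanding to second order in $d_i$, the product is
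\begin{equation}\label{prod}
\exp\Bigl(-\sum_a\frac{1-V_a}{t_a^2}+O(|\delta|)\sum_i\omega_id_i+o(1)\Bigr),
\end{equation}
where the middle term is absent for $n=1$.

The unrestricted density is given by the same formula with the Gaussian in place of $p$ and without the product. For $n=2$ the limiting covariances are block diagonal, with blocks for $(x_1,x_1^2)$, $(x_2,x_2^2)$ and $\omega(x_1,x_2,x_1x_2)$. The last block involves only first and second moments, so it is the same for $p$ and for the Gaussian. The ratio of the determinants therefore produces the first factor of Eq.~\eqref{Gamma} for each $a$.

\emph{Step 2: dependence of the diagonal on the fields.} Write the $N\times n$ matrix $h_{ia}=\sigma_i^ax_{ia}$ as $h=\bar h+y\Sigma^{1/2}$. Here $\bar h$ is its projection on the span of the $\sigma^a$, and $y^Ty=NI$. Both $\bar h$ and $\Sigma$ are fixed, and $y$ is uniform.

Let $J^0$ be a sample of the conditional law, with frame $y^0$ and diagonal $d^0$. Draw $y$ independently and put
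\[
D=y-y^0,\qquad K=(I-y^Ty^0/N)^{-1},\qquad U=I-DKD^T/N .
\]
Since $D^TD/N=K^{-1}+(K^T)^{-1}$, the matrix $U$ is orthogonal. It fixes each $\sigma^a$ and sends $y^0$ to $y$. By equivariance $J=UJ^0U^T$ has the required law, and its frame is $y$. With a subscript $i$ denoting a row,
\begin{equation}\label{diag}
J_{ii}=d_i^0+\frac1N\Bigl[-2D_iK(J^0D)_i^T+D_iK\,\frac{D^TJ^0D}{N}\,K^TD_i^T\Bigr].
\end{equation}
The matrix $\mathsf T=(y^0)^TJ^0y^0/N$ is not random, and $\mathsf T_{aa}-T^a\to0$.

Fix a small $\eta>0$, and let $\mathcal B$ be the cube of side $\eta^2/N$ centred at $\Theta_*$. From now on draw $x$ uniformly from $\{\Theta\in\mathcal B\}$, and define $y=(h-\bar h)\Sigma^{-1/2}$ with the same fixed $\bar h,\Sigma$. Projecting this $y$ off the $\sigma^a$ and orthonormalizing it symmetrically gives a uniform frame, which we use to build $J$. That operation moves $x_{ia}$ by at most $C\eta^2(1+|y_i|)/N$. Define the following polynomials in $x$:
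\[
\psi_i^\pm=-2D_i\cdot(J^0D)_i+D_i\mathsf TD_i^T\pm\eta\,\Omega_i,\qquad \Omega_i=1+|y_i|^2+|y_i^0|^2+|(J^0D)_i|^2 .
\]
Suppose that
\begin{equation}\label{good1}
\begin{gathered}
\max_i|d_i^0|\to0,\qquad |d^0|^2\to2,\qquad y^Ty^0/N\to0,\\
D^TJ^0D/N-\mathsf T\to0,\qquad \max_i\bigl(|y_i^0|^2+|(J^0D)_i|^2\bigr)/N\to0 .
\end{gathered}
\end{equation}
Then, by Eq.~\eqref{diag}, metastability is implied by the inequalities $x_{ia}>d_i^0+\psi_i^+/N$, and it implies the inequalities $x_{ia}>d_i^0+\psi_i^-/N$.

\emph{Step 3: change of variables.} Fix $J^0$ and one of the two signs. On a ball $|x|\le C\sqrt N$, with $C$ large, we have $\sum_i\Omega_i=O(N)$. So $|d_i^0|$ and $|\psi_i^\pm|/N$ are bounded by some $C_0$. Take a smooth compactly supported $b:\mathbb R\to[0,1]$, equal to one on $[-3C_0,3C_0]$, with $|b'|\le1/(4C_0)$. Set
\[
\hat x_{ia}=x_{ia}-b(x_{ia})\psi_i^\pm/N .
\]
The inequalities of Step 2 become exactly $\hat x_{ia}>d_i^0$.

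Write the Jacobian matrix as $I-B$. The part of $B$ containing $b'$ is diagonal, with norm at most $1/4$. The rest has Frobenius norm $O(N^{-1/2})$, because $|\partial\psi_i^\pm/\partial x_j|\le C\sqrt{\Omega_i}\,(1_{i=j}+|J^0_{ij}|)$. Hence the map is injective. It moves $x$ by $O(1)$ in $\ell^1$, and by contraction its image contains the ball of half the radius.

For $n=2$ we need only consider $|x_{ia}|\le2\ln N$. In both cases Eq.~\eqref{good1} then gives $\Omega_i=o(N)$ uniformly over the sites which are moved. Consequently $|B|\to0$, and
\[
\det(I-B)=e^{-\beta_N+o(1)},\qquad \Theta(\hat x)=\Theta(x)-\frac{\xi_N+o(1)}N,
\]
where
\[
\beta_N=\frac1N\sum_{i,a}\frac{\partial}{\partial x_{ia}}\bigl(b(x_{ia})\psi_i^\pm\bigr),\qquad \xi_N=\frac1N\sum_{i,a}b(x_{ia})\psi_i^\pm\,\partial_a\phi(\omega_i,x_i).
\]

We average these over $J^0$ at fixed $x$. The means of $y_i^0$, $(J^0y)_i$ and $y_i^0\cdot(J^0y)_i$ are asymptotically zero. The mean of $(y_i^0)^Ty_i^0$ is asymptotically $I$, that of $y_i^0\cdot(J^0y^0)_i$ is $\Tr\mathsf T$, and that of $(J^0y^0)_{ia}$ is $s_a\sigma_i^a$. All errors are $o(1)(1+|x_i|^2)$. With $u_a=(x_a-\mu_a)/s_a$, the mean of $\psi_i^\pm\mp\eta\Omega_i$ is therefore
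\[
\bar\psi(\omega,x)=\sum_a\bigl[2s_au_a+T^a(u_a^2-1)\bigr]+2\mathsf T_{12}\,\omega u_1u_2
\]
at $(\omega_i,x_i)$, the last term being absent for $n=1$. The mean of its derivative in $x_{ia}$ is $\partial_a\bar\psi$. To the same accuracy, the mean of $\Omega_i$ is $|y_i|^2$ plus a constant.

Averaging next over $p$ gives limiting constants $\beta,\xi$. Since $\vartheta\cdot\partial_a\phi=\partial_a\ln p$ and $p_{c,t}(0)=M/t$, in the limit they satisfy
\begin{equation}\label{stein}
\beta+\vartheta\cdot\xi=\sum_a\E_\omega\int_{(0,\infty)^n}\partial_a\bigl(b(x_a)\bar\psi\,p\bigr)dx+O(\eta)
=\sum_a\frac{M_a}{t_a}\bigl(2\mu_a-T^a(r_a^2-1)\bigr)+O(\eta).
\end{equation}

\emph{Step 4: atypical pairs.} Call $(x,J^0)$ good if Eq.~\eqref{good1}, $\beta_N\to\beta$ and $\xi_N\to\xi$ hold to within a tolerance which tends to zero sufficiently slowly. Eq.~\eqref{soft} also holds under the present conditioning, so we may restrict to $\sum_{i,a}(x_{ia})_-\le CN^{3/5}$. This restriction does not involve $J^0$.

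On this set the law of $x$ is at most $e^{N(\mathcal S-\mathcal S_0)+CN^{4/5}}$ times the product law whose site densities on $\mathbb R^n$ are proportional to $p\,\exp(-N^{1/5}\sum_a(x_a)_-)$. Indeed the penalty costs $e^{CN^{4/5}}$, and the normalization of each site changes by a factor $1+O(N^{-1/5})$.

At fixed $x$, the quantities in Eq.~\eqref{good1} (after taking square roots of the squared norms), $\beta_N$ and $\xi_N$ are $O(\ln N)$-Lipschitz functions of the Haar matrix defining $J^0$. They concentrate around the values stated. The conditional means of $\beta_N,\xi_N$, and the bounds on their errors, are averages of independent terms of size $O(\ln^3N)$. For $n=1$ this follows from the cutoff $b$, and for $n=2$ from tameness. Hoeffding's inequality applies to them. The pair thus fails to be good with product probability at most $e^{-N^{9/10}}$, and such pairs contribute $o(e^{N(\mathcal S-\mathcal S_0)})$.

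For good pairs, $x\mapsto\hat x$ sends $\{\Theta\in\mathcal B\}$ into the set where $\Theta$ lies in $\mathcal B-\xi/N$, enlarged by $o(1/N)$. It multiplies volume by $e^{-\beta+o(1)}$. Apply Step 1 with $d=d^0$. The middle term of Eq.~\eqref{prod} contributes a factor $1+o(1)$ on averaging over $J^0$, since $\sum\omega_id_i^0$ has bounded mean and is $O(\sqrt N)$-Lipschitz. Using Eq.~\eqref{stein} and letting $\eta\to0$, we obtain the upper bound
\begin{equation}\label{main}
(1+o(1))\,e^{N(\mathcal S-\mathcal S_0)}\prod_a\Gamma(m^a,T^a).
\end{equation}

For the lower bound when $n=1$, use $\psi^+$. Start from the $\hat x$ with $\hat x_i>d_i^0$ for all $i$ and with $\Theta(\hat x)$ in $\mathcal B-\xi/N$, shrunk by a suitable $o(1/N)$. By the same estimate, all but a vanishing fraction of this volume is good. The fraction which is not tame is at most $N^Ce^{-\gamma\ln^2N}$. The preimage of a good tame point is tame, and its values of $\beta_N,\xi_N$ and of the quantities in Eq.~\eqref{good1} differ by $o(1)$. It therefore has $\Theta\in\mathcal B$ and is metastable. So Eq.~\eqref{main} is also a lower bound for tame states. Since $\mathcal S-\mathcal S_0=k(r)-\ln2$, this proves (i).

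\emph{Step 5: the exponent for two states.} The joint law of $(\omega,x_1,x_2)$ under $p$ has maximal entropy given $m^1,m^2$ and $\E\,\omega(1,x_1)^T(1,x_2)=\delta$. At $\delta=0$ these last four statistics are centred, are uncorrelated with the others, and have covariance $m^1\otimes m^2$. The Hessian of the maximal entropy is minus the inverse covariance, and the entropy of $\omega$ is $\ln2-q^2/2+O(q^4)$. Hence
\[
\mathcal S=\mathcal S|_{\delta=0}-\tfrac12\Tr\bigl[(m^1)^{-1}\delta(m^2)^{-1}\delta\bigr]+\tfrac12q^2+O(|\delta|^3),
\]
uniformly near $\K$. By Eq.~\eqref{dets}, $\mathcal S_0=\ln(2\pi e)+\frac12\ln\det\Sigma$ has exactly the same quadratic terms. Thus $\mathcal S-\mathcal S_0=k(r_1)+k(r_2)-2\ln2+O(|\delta|^3)$, and Eq.~\eqref{main} gives (ii).
\end{proof}

\section{Sample to Sample Fluctuations}

We now work in the eigenbasis. For $g\in\mathbb R^N$ put $m(g)=N^{-1}\sum_jg_j^2v_jv_j^T$. Let $u=\sqrt N g/|g|$ with $g$ standard Gaussian. Then $u$ has the law of $\Oo\sigma$, and $m$, $T$ and $\delta$ may be regarded as functions of such vectors. Define
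\[
W_\varepsilon(u)=\Gamma(m(u),T(u))\,e^{Nk(r(m(u)))}\,1\{\operatorname{dist}(m(u),\K)\le\varepsilon\}.
\]
For $Q\succ0$, let $\Pp_Q$ make the $g_j$ independent centred Gaussians of variances $1/Q(\lambda_j)$. Then
\begin{equation}\label{tilt}
\frac{d\Pp}{d\Pp_Q}=\exp N\Bigl[\ell_N(Q,m(g))+\tfrac12(1-m_0(g))\Bigr].
\end{equation}
We write $o_\varepsilon(1)$ for a quantity which vanishes when $N\to\infty$ and then $\varepsilon\to0$.

\begin{proof}[Proof of Theorem~\ref{t1}]
Let $\hat m$ be a normalized maximizer of $A_N$ and take $Q=Q_{\hat m}$. Under $\Pp_Q$, $m(g)$ has mean $\hat m$ and variance $O(1/N)$. The sum of $k(r)$ and the bracket in Eq.~\eqref{tilt} equals $S_N$ at $\hat m$ and has zero gradient there. Hence
\begin{equation}\label{low}
\E W_\varepsilon\ge\gamma e^{NS_N}.
\end{equation}
Let $X$ count the tame metastable states with $m(\sigma)$ within $\varepsilon$ of $\K$. Since $S_N\to S^*$, Propositions~\ref{ld} and \ref{sharp} give $N^{-1}\ln\overline{\NM}\to S^*$ and
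\begin{equation}\label{first}
\overline{\NM}=(1+o_\varepsilon(1))\,\E W_\varepsilon,\qquad \overline X=(1+o_\varepsilon(1))\,\E W_\varepsilon .
\end{equation}

They also bound $\overline{X^2}$, up to a factor $1+o_\varepsilon(1)$ and a negligible additive term, by the mean of $W_\varepsilon(u)W_\varepsilon(u')e^{CN|\delta|^3}1\{|\delta|\le\varepsilon\}$. Here $u'=qu+\sqrt{1-q^2}\,u^\perp$, the pair $(u,u^\perp)$ is a uniform orthogonal pair, and $q$ is an independent average of $N$ random signs.

By Stirling's formula, the mass of each $|q|\le\varepsilon$ is at most $(1+o_\varepsilon(1))e^{Nq^4}$ times the mass given to $[q-1/N,q+1/N]$ by the overlap of two independent points of the sphere. Moving $q$ within that interval changes $\delta$ and $T(u')$ by $O(1/N)$. It changes $Nm(u')$ by $O(\varepsilon)$, because $\partial_qm(u')=2(\delta-q\,m(u'))/(1-q^2)$. Therefore, now with \emph{independent} $u,u'$,
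\begin{equation}\label{second}
\overline{X^2}\le(1+o_\varepsilon(1))\,\E\bigl[W_{2\varepsilon}(u)W_{2\varepsilon}(u')e^{CN|\delta|^3};\,|\delta|\le2\varepsilon\bigr]+o(e^{2NS_N}).
\end{equation}

We need a tail bound for $\delta$ which does not assume regularity. We claim that for every $m$ in a fixed neighbourhood of $\K$, with $m_0=1$, there is $\tilde Q$ such that
\begin{equation}\label{dom}
\gamma I\preceq\tilde Q\preceq CI,\qquad k(r)+\ell_N(\tilde Q,m)\le S_N .
\end{equation}
Put $m_+=\int vv^TQ_m^{-1}d\rho_N$, where $Q_m^{-1}$ means $1/Q_m(\lambda)$, and $\kappa=\ell_N(Q_m,m)-L_N(m)$. The gradient of $\ell_N(\cdot,m)$ at $Q_m$ is $(m-m_+)/2$. As $Q_m$ is uniformly positive definite, one gradient step shows that $\kappa\ge\gamma|m-m_+|^2$. Moreover $L_N(m_+)=L_N(m)+\kappa$ and $\Tr Q_m(m_+-m)=0$. By concavity of $L_N$ and Taylor's formula for $k-\frac12\ln m_0$, a small fixed $\theta>0$ satisfies
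\[
S_N\ge A_N\bigl(m+\theta(m_+-m)\bigr)\ge A_N(m)+\theta\kappa-C\theta^2\kappa\ge A_N(m)+\theta\kappa/2 .
\]
Let $Q'\succeq0$ minimize $\ell_N(\cdot,m)$. It is bounded, since $\Tr Q'm=1$. By convexity, $\tilde Q=(1-\theta/2)Q'+(\theta/2)Q_m$ satisfies Eq.~\eqref{dom}.

The event $|m_0(g)-1|\le1/N$ is independent of $u$ and has probability at least $\gamma N^{-1/2}$. Restrict to it and divide the range of $m(g)$ into $O(N^2)$ cells of diameter $O(1/N)$. On each cell Eqs.~\eqref{tilt} and \eqref{dom} give $W_{2\varepsilon}\,d\Pp\le Ce^{NS_N}d\Pp_{\tilde Q}$. Bernstein's inequality for the sums $\sum_jg_jg_j'\lambda_j^l$ now yields
\[
\E\bigl[W_{2\varepsilon}(u)W_{2\varepsilon}(u');\,|\delta|\ge a\bigr]\le N^Ce^{2NS_N-\gamma Na^2},\qquad0<a\le1,
\]
with constants independent of small $\varepsilon$.

For small $\varepsilon$, the range $N^{-2/5}\le|\delta|\le2\varepsilon$ thus contributes $o(e^{2NS_N})$ to Eq.~\eqref{second}. On the remaining range $N|\delta|^3\to0$. With Eqs.~\eqref{low} and \eqref{first} we obtain $\overline{X^2}\le(1+o_\varepsilon(1))\overline X^2$. Since $0\le X\le\NM$ and $\overline X=(1+o_\varepsilon(1))\overline{\NM}$, the theorem follows.
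\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\hat m$ be the normalized matrix with parameters $(c,t)$, and take $Q=Q_{\hat m}$. By Eq.~\eqref{Q}, $\exp N[k+\ell_N(Q,\hat m)]$ is exactly the fraction in Eq.~\eqref{det}. By Eq.~\eqref{equiv} for $\rho_N$, the mean of $m(g)$ under $\Pp_Q$ is $\hat m+o(N^{-1/2})$. So $\xi=\sqrt N(m(g)-\hat m)$ converges in law to a centred Gaussian with covariance
\[
\Xi=2\int(vv^T)^{\otimes2}\,Q_{m_*}(\lambda)^{-2}\,d\rho .
\]
Also $T(u)$ converges to $T_*=s^{-2}\int\lambda(\lambda-\mu)^2Q_{m_*}(\lambda)^{-1}d\rho$. Inserting Eq.~\eqref{Q} in $\int\lambda\,d\rho=0$ gives $T_*=tV(M-c)/(1-V)$, evaluated at $m_*$.

We may restrict to $|m_0(g)-1|\le\varepsilon$, an event which is independent of $u$ and has $\Pp$-probability tending to one. Let $k''$ be the Hessian of $k(r(m))$ at $m_*$. By Eq.~\eqref{tilt}, $\E W_\varepsilon$ is asymptotic to the fraction in Eq.~\eqref{det} times the $\Pp_Q$-mean of
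\[
\Gamma\exp\bigl(\tfrac12\xi\cdot k''\xi+o(|\xi|^2)+O(N^{-1/2}|\xi|^3)\bigr)
\]
over a region in which $|\xi|\le C\varepsilon\sqrt N$.

The chain rule gives $\mathsf D=\Xi k''$. The function $k+L-m_0/2$ is maximal at $m_*$. At $m[1/(Q_{m_*}-2\zeta)]$, for a small symmetric matrix $\zeta$, it differs from its maximum by $\frac12(\Xi\zeta)\cdot k''\Xi\zeta-\frac12\zeta\cdot\Xi\zeta+O(|\zeta|^3)$. So the eigenvalues of $\mathsf D$, which are real, are at most one. By regularity they are less than one.

Choose $\Xi'\succ\Xi$ with $k''\prec(\Xi')^{-1}$. For small $\varepsilon$ and $|\xi_0|\le C\varepsilon\sqrt N$, Chernoff's bound gives
\[
\Pp_Q(|\xi-\xi_0|\le1)\le\exp\bigl(-\tfrac12\xi_0\cdot(\Xi')^{-1}\xi_0+C|\xi_0|\bigr).
\]
The integrand is therefore uniformly integrable, and its mean converges to
\begin{equation}\label{const}
\mathcal C(\rho)=\frac{\Gamma(m_*,T_*)}{\sqrt{\det(1-\mathsf D)}} .
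\end{equation}
Eq.~\eqref{first} and Theorem~\ref{t1} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $\chi$ be the third moment of the normalized limiting spectrum. It equals $\pm\alpha^{-1/2}$ for the FH and AFH, and $(1-2\alpha)/\sqrt{\alpha(1-\alpha)}$ for the ROM. At a solution of Eq.~\eqref{sp}, $G$ is the Stieltjes transform at $z$ and $R=z-1/G$. The Marchenko--Pastur equation reads $1/G-1/R=\chi$. For the two-point law we have $R+1/G-1/R=\chi$. Taking imaginary and real parts, we find
\begin{align}
t^2&=M/c, & \chi&=\frac{t-1/t}{c+M} &&\text{(FH, AFH)},\label{hop}\\
s^2&=M/c, & \chi&=\mu+\frac sr-\frac1\mu &&\text{(ROM)}.\label{rom}
\end{align}

We show that $d\chi/dc<0$ in both cases. Put $\beta=-(\ln(M/c))'=c+M+1/c$. Then $\beta(c+M)=(c+M)^2+1+M/c>2$. This is clear if $M\ge c$. If $M<c$, then $c>1/2$ and $c+M>1$, since $M(1/2)>1/2$. In Eq.~\eqref{hop},
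\[
(c+M)^2\chi'=-\tfrac12\beta(c+M)(t+1/t)-V(t-1/t)<0 .
\]
In Eq.~\eqref{rom}, $s$ decreases and $r$ increases. Since $V'=MV(r^2-1)>0$, we also have $(\ln\mu)'=-\beta/2+V/(c+M)-V'/2V<0$. So again $\chi'<0$, and the saddle point is unique.

If $\mathsf D\dot m=\dot m$, then $m_*+\varepsilon\dot m$ solves $m=m[1/Q_m]$ up to $O(\varepsilon^2)$. Taking the trace against $Q_m$ gives $\dot m_0=0$. Eq.~\eqref{hop} or \eqref{rom} then holds up to $O(\varepsilon^2)$, so $c$ and $t$ are unchanged to first order. Thus $\dot m=0$ and $\rho$ is regular. The claim for the ROM follows from Theorem~\ref{t2}.

In the Hopfield models the eigenvectors are Haar distributed given the spectrum. Normalize $J$ by the mean and variance of the Marchenko--Pastur law at load $p/N$, and call the result $\tilde J$. The continuous part of the limiting spectrum is $\{\chi+2\cos\theta\}$. Let $\mathcal L(f)$ be $\Tr f(\tilde J)$ minus $N$ times its Marchenko--Pastur value at load $p/N$. We use the central limit theorem for real Wishart matrices \cite{bsil}. If $f$ is analytic near the real axis and $f(\chi+2\cos\theta)=a_0+2\sum_{j\ge1}a_j\cos j\theta$ with real $a_j$, then $\mathcal L(f)$ is asymptotically Gaussian, with mean $\sum_{j\ge1}a_{2j}$ and variance $2\sum_jja_j^2$. By Cauchy's formula and tightness of the resolvent process, this remains true for analytic $f$ which converge as $N\to\infty$.

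Take for $(c,t)$ the saddle point at load $p/N$. The traceless matrix $\tilde J-N^{-1}\Tr\tilde J$ then satisfies the hypotheses of Theorem~\ref{t2} in probability, hence almost surely along a subsequence of any given subsequence. Expanding in $N^{-1}\Tr\tilde J=O(1/N)$, we get
\[
\ln\NM-NS^*(p/N)=\ln\mathcal C(\alpha)+\mathcal L\bigl(-\ln|z-\lambda|-\lambda\re G\bigr)+o(1)
\]
in probability. By Eq.~\eqref{hop}, $R=\sqrt{cM}-iM$, $|R|^2=1-V<1$, $z=\chi+R+1/R$ and $\re G=\re R$. The limiting test function therefore has $a_1=0$ and $a_j=\re(R^j)/j$ for $j\ge2$. Summing the two series, with $|1-R^2|^2=V^2+4M^2$, gives the stated mean and Eq.~\eqref{var}. The variance is positive because $a_2$ and $a_3$ cannot both vanish.
\end{proof}

Two checks may be useful, although the proofs do not depend on them. Eqs.~\eqref{sp}, \eqref{hop} and \eqref{rom} give $S^*\approx0.1315$ for the FH and $0.3070$ for the AFH at $\alpha=1$, and $0.2854$ for the ROM at $\alpha=1/2$, in agreement with \cite{cdl,pp}. The prefactor can be tested at $\chi=0$ in Eq.~\eqref{hop}, which is the SK spectrum. There $c=M$, and Eq.~\eqref{const} becomes $e^{2c^2}[V(1+4c^4)/(1+2c^2)]^{1/2}$. The corresponding log-normal law has mean $e^{c^2}(1+2c^2)^{-1/2}$. Laplace's method gives the same prefactor for the exact SK mean $2^N\E\,\Phi(Z/\sqrt{N-2})^N$ \cite{mw}.

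\section{Metastable States at Fixed Energy}

In the symmetric ROM $J^2=1$, so $\sum x_i^2=N$ whatever the energy. When $\sum x_i$ is small and the $x_i$ are positive, part of this norm must condense on a few sites. This mechanism is known for uniform measures on the intersection of a simplex and a sphere \cite{ch}. We show that a typical $J$ cannot support the condensed states which dominate the mean.

\begin{proof}[Proof of Theorem~\ref{t4}]
Put $\mu=-2E\in(0,2^{-1/2})$ and $\kappa=(1-2\mu^2)/2>0$. For fixed $\sigma$, the variable $\hat\mu=N^{-1}\sum x_i$ has density proportional to $(1-\hat\mu^2)^{N/4-1}$. Given $\hat\mu$, the vector $x$ is uniform on the corresponding section of the sphere $|x|^2=N$. If $\mathcal F$ is a subset of that sphere on which $|\hat\mu-\mu|\le2\Delta$, it follows that
\begin{equation}\label{vol}
\Pp(x\in\mathcal F)=e^{O(\Delta N)+o(N)}(1-\mu^2)^{-N/4}(2\pi e)^{-N/2}\operatorname{vol}(\mathcal F'),
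\end{equation}
where $\mathcal F'=\{\theta x:x\in\mathcal F,\ 1-1/N\le\theta\le1\}$.

Put $s=\sqrt{1-\hat\mu^2}$ and $w=(J\sigma-\hat\mu\sigma)/(s\sqrt N)$. The span of $\sigma$ and $w$ is invariant under $J$. Given $x$, the restriction $J^\perp$ to its complement is a traceless Haar conjugated involution. For a unit vector $f$, with $a=f\cdot\sigma/\sqrt N$ and $b=f\cdot w$,
\begin{equation}\label{form}
f^TJf=\hat\mu a^2+2sab-\hat\mu b^2+f^TJ^\perp f .
\end{equation}
If $f$ is determined by $x$, the last term exceeds $\varepsilon$ in modulus with probability at most $2e^{-\gamma\varepsilon^2N}$.

For the upper bound on the mean, impose Eq.~\eqref{soft} and compare Lebesgue measure with the product of the densities proportional to $\exp(-x/\mu-N^{1/5}x_-)$. This gives $\operatorname{vol}(\mathcal F')\le(e\mu)^Ne^{O(\Delta N)+o(N)}$. Multiplying Eq.~\eqref{vol} by $2^N$ yields the exponent \eqref{SE}.

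For the lower bound, take $x_2,\dots,x_N$ in the typical set of independent variables equal to $\varepsilon$ plus an exponential of mean $\mu-\varepsilon$. Their mean square is less than one, so a positive $x_1$ of order $\sqrt N$ can supply the rest of the norm. The resulting volume is $(e(\mu-\varepsilon))^Ne^{o(N)}$. By Eq.~\eqref{form}, $J_{ii}\le1/(N\hat\mu)+J^\perp_{ii}$, which is less than $\varepsilon$ for all $i$ with probability tending to one. These configurations are then metastable. Letting $\varepsilon\to0$ proves Eq.~\eqref{SE}.

We turn to a typical sample. For a fixed unit vector $f$, $|f^TJf|\ge\mu\kappa/4$ has probability at most $2e^{-\gamma N}$. Take a union bound over supports of size $\lfloor N/K^2\rfloor$ and over $1/4$-nets of their unit spheres. For a large fixed $K$, with probability tending to one,
\begin{equation}\label{rip}
|f^TJf|<\mu\kappa/2\quad\text{for every unit $f$ with at most $N/K^2$ nonzero entries.}
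\end{equation}

Divide the metastable states in the energy window into two classes. In the first class $N^{-1}\sum\min(x_i^2,K^2)>1-\kappa=2\mu^2+\kappa$. Under the product law used for the upper bound, the mean of this average is at most $2\mu^2+o(1)$. By Hoeffding's inequality, the mean number of such states is at most $\exp N(S^*(E)-\gamma+O(\Delta))$.

In the second class the set $I=\{i:|x_i|>K\}$ has $|I|\le N/K^2$ and $\sum_Ix_i^2\ge\kappa N$. Let $f$ be the normalized restriction of $J\sigma$ to $I$. Then $|a|\le1/K$ and $b\ge\sqrt\kappa-1/K$. If $K$ was chosen large enough and $\Delta$ is small, Eq.~\eqref{form} gives $f^TJf\le-\mu\kappa/2$, except with conditional probability $e^{-\gamma N}$. This violates Eq.~\eqref{rip}.

Hence the mean of $\NM(E,\Delta)$ on the event \eqref{rip} is at most $\exp N(S^*(E)-\gamma+O(\Delta))$, with $\gamma$ independent of $\Delta$. Markov's inequality completes the proof.
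\end{proof}

\section{Conclusions}

For every bounded spectrum with a nondegenerate limit, the Haar eigenvectors affect the number of metastable states only through a factor tending to one. For regular spectra the eigenvalues enter through the characteristic polynomial at one complex point. An exponentially large count can then be evaluated, with vanishing relative error on typical samples, from a single determinant.

This identifies an effect of strict orthonormality which the entropy per spin does not show. Orthonormal patterns fix the spectrum, so in the ROM $\ln\NM-NS^*$ converges to a constant. That establishes the $O(1/N)$ correction used in \cite{cdl} to extrapolate from small systems. Gaussian patterns let the determinant fluctuate, and $\NM$ remains log-normal at all large sizes.

Theorem~\ref{t4} shows that the agreement with the annealed calculation does not extend to all energies above the typical one. We have not determined the quenched entropy in the condensed range, nor the threshold at low energy. The proofs also use Haar invariance in an essential way, and they do not cover binary patterns or the deterministic sine model of \cite{mpr}.

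\end{document}
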